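# Sharp Stability Conditions for Riccati-Based Distributed Estimators of Large-Scale Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper concerns distributed estimators for time-varying large-scale interconnected systems (LISs) whose gains come from a distributed modified Riccati equation (DMRE) with decoupling variables. Assuming local reachability, bounded tuning matrices and a bounded DMRE, Hu et al. obtained exponential stability for a choice of these variables based on out-degrees, and marginal stability for one based on in-degrees.

Under the same assumptions, we characterize the decoupling variables, bounded away from zero, that guarantee exponential stability. The in-degree choice is among them. We then replace the boundedness assumption by a strictly weaker property of the plant, called set detectability and expressed by an index $\gamma^*<1$.

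When each subsystem may keep a finite bank of estimates and the tuning matrices are uniformly positive definite, set detectability is necessary and sufficient for a bounded DMRE to exist. A causal one-hop rule is then exponentially stable, with constants that do not involve the number of subsystems or their degrees. Our bound on the bank size is exponential in the subsystem dimension.

One estimate per subsystem suffices if $\gamma^*<1/\sqrt\nu$, where $\nu$ is at most the largest subsystem dimension. This threshold is exact for boundedness of a single DMRE with admissible decoupling variables.

**Index Terms—** Distributed estimation, interconnected systems, Riccati equations, detectability.

## I. Introduction

A large-scale interconnected system (LIS), such as a power network, is made of many subsystems whose states drive one another. A centralized Kalman filter needs the whole model and all measurements in one place. A fully distributed estimator lets each subsystem estimate its own state from its own model and one message per step from each in-neighbor. Errors then circulate through the couplings, and stability becomes the main difficulty.

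Several designs address it. The estimators of [2] and [3] exploit banded structure. Small-gain conditions are used in [4], and pairwise matrix inequalities in [5]. Farina and Carli [6] propagate a block-diagonal covariance bound inflated by out-degrees, and [7] reduces its conservatism with linear matrix inequalities. More recently, [8] gave sufficient small-gain conditions for detectability of a network, and [9] studied boundedness of set-membership filters in which every sensor estimates the entire state.

The closest work is that of Hu et al. [1], who compute the gains from a distributed modified Riccati equation (DMRE) with decoupling variables. Their Theorem 1 states that, under local reachability, a bounded DMRE yields an exponentially stable estimator if each squared decoupling variable is one plus the out-degree at the next instant.

That result leaves three issues open. i) The out-degree rule uses the future topology. For the causal in-degree rule, [1, Theorem 2] gives only marginal, noise-free stability in the time-varying case. Other rules are not covered. ii) Boundedness of the DMRE is a hypothesis on the algorithm. It can fail for a stable plant with arbitrarily weak coupling, and Section VI shows that the estimator itself can then diverge. iii) It is not determined which plants can be handled by some choice of decoupling variables.

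This paper addresses these issues. For time-varying LISs, with bounded model and tuning matrices, the results are as follows.

- Under local reachability, a bounded DMRE guarantees exponential stability on every LIS with a given topology if and only if the matrices of inverse squared decoupling variables, assumed bounded, have growth rate at most one (Theorem 1). In particular, the in-degree rule is exponentially stable. The global detectability assumption of [1] is not needed.
- These hypotheses imply a plant property, set detectability. Conversely, with uniformly positive definite tuning, one causal rule with a finite bank of estimates per subsystem keeps the DMRE bounded and is exponentially stable on every set-detectable LIS. A single estimate suffices if $\gamma^*<1/\sqrt\nu$, where $\gamma^*$ is the detectability index and $\nu$ is at most the largest subsystem dimension (Theorem 2).
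- For $\nu\ge2$ a power of two, no causal single-gain rule that ignores the signs of the blocks of the transition matrix improves the threshold $1/\sqrt\nu$ by more than a factor of two (Theorem 3).

For time-invariant LISs we obtain one further result.

- For boundedness of a single DMRE whose decoupling variables pass the test of Theorem 1, the threshold $1/\sqrt\nu$ is exact (Theorem 4).

Several tools are classical. Weighted outer bounds for sums of ellipsoids and their determinant-optimal choice come from [10], [11]. Intersections of such bounds appear in [12], and the fusion formula is covariance intersection [13]. The dimension factor follows the arguments of John [14] and Kiefer and Wolfowitz [15]. Keeping finitely many quadratics at the price of a small slack resembles relaxed dynamic programming [16]. Theorem 3 uses Sobczyk's Hadamard subspace [17]. Comparing the error with a second-moment recursion is an idea of [1].

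*Notations.* The Euclidean and spectral norms are written $\|\cdot\|$. The maximum norm and its induced norm are written $\|\cdot\|_\infty$, and $\|x\|_X^2=x^\top Xx$. The symbol $\mathbb B$ is the closed Euclidean unit ball of the appropriate dimension, and sums of sets are Minkowski sums. The vectors $\mathbf e_a$ form the standard basis, $\mathbf 1$ is the all-one vector, and $\rho(\cdot)$ is the spectral radius. Finally, $\Phi_X(k,l)=X(k-1)\cdots X(l)$ and $\Phi_X(l,l)=I$.

## II. Detectability and Reachability

**Definition 1.** A pair $(X(k),Y(k))$ is *uniformly reachable* if there are $t\ge1$ and $\varrho>0$ such that, for all $l\ge0$,
$$\sum_{m=l}^{l+t-1}\Phi_X(l+t,m+1)Y(m)Y^\top(m)\Phi_X^\top(l+t,m+1)\ge\varrho I .$$

Let $A(k)=[A_{ij}(k)]$ have $s\times s$ blocks, and let $C(k)=\mathrm{Diag}(C_1(k),\dots,C_s(k))$. For $\sigma>0$, put $\mathbb Z_i^\sigma(l,l)=\mathbb B$ and
$$\mathbb Z_i^\sigma(k+1,l)=\Big\{x\in\sum_jA_{ij}(k)\mathbb Z_j^\sigma(k,l):\ \|C_i(k+1)x\|\le\sigma\Big\}.\tag{1}$$

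**Definition 2.** A triple $(\gamma,T,\sigma)$, with $\gamma,\sigma>0$ and $T\ge1$, is a *certificate* if
$$\mathbb Z_i^\sigma(l+T,l)\subseteq\gamma^T\mathbb B\quad\text{for all }i\text{ and all }l\ge0.\tag{2}$$
The index $\gamma^*$ is the infimum of $\gamma$ over all certificates. The pair $(C(k),A(k))$ is *set detectable* if $\gamma^*<1$.

**Remark 1.** For $s=1$, Definition 2 says that trajectories with small outputs contract, which is uniform detectability [18]. For $s>1$, the recursion (1) forgets the dependence between different in-neighbors, as the DMRE does. Uniform detectability of the global pair is therefore not enough. Two unmeasured scalar subsystems with $A=\frac{0.9}{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ form a stable plant with $\gamma^*=0.9\sqrt2$.

## III. Problem Formulation

Consider $s$ subsystems
$$x_i(k+1)=\sum_{j\in\mathbb N_i(k)}A_{ij}(k)x_j(k)+w_i(k),\qquad z_i(k)=C_i(k)x_i(k)+v_i(k),\tag{3}$$
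with $x_i\in\mathbb R^{n_i}$. Here $\mathbb N_i(k)=\mathbb I_i(k)\cup\{i\}$, and the in- and out-neighbors are
$$\mathbb I_i(k)=\{j\ne i:A_{ij}(k)\ne0\},\qquad \mathbb O_i(k)=\{j\ne i:A_{ji}(k)\ne0\}.$$
Throughout, with $a_u\ge1$,
$$\sum_j\|A_{ij}(k)\|\le a_u,\quad\|C_i(k)\|\le c_u,\quad n_i\le n_u,\quad\|w_i(k)\|\le\bar w,\quad\|v_i(k)\|\le\bar v.\tag{4}$$

Starting from $\hat x_i(0)$ and $P_i(0)\ge0$, each subsystem predicts by
$$\bar x_i(k+1)=\sum_{j\in\mathbb N_i(k)}A_{ij}(k)\hat x_j(k),\tag{5}$$
$$\bar P_i(k+1)=\sum_{j\in\mathbb N_i(k)}\vartheta_{ij}^2(k)A_{ij}(k)P_j(k)A_{ij}^\top(k)+Q_i(k).\tag{6}$$
It then updates, with all quantities at time $k+1$, by
$$\hat x_i=\bar x_i+K_i(z_i-C_i\bar x_i),\tag{7}$$
$$K_i=\bar P_iC_i^\top(C_i\bar P_iC_i^\top+R_i)^{-1},\qquad P_i=J_i\bar P_i,\qquad J_i=I-K_iC_i.\tag{8}$$
Equations (6) and (8) form the DMRE. The estimator of [1] is the case in which the decoupling variable $\vartheta_{ij}$ does not depend on $j$.

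We use the standard identities [19]
$$P_i=J_i\bar P_iJ_i^\top+K_iR_iK_i^\top,\qquad K_i=P_iC_i^\top R_i^{-1},\qquad P_i^{-1}=\bar P_i^{-1}+C_i^\top R_i^{-1}C_i,\tag{9}$$
the last for $\bar P_i>0$. Replacing $K_i$ by any other gain can only increase the first expression.

Let $\hat e_i=x_i-\hat x_i$. The estimator is *exponentially stable* if there are $\mu>0$ and $0\le\lambda<1$ such that, for all initial errors and bounded noises,
$$\max_i\|\hat e_i(k)\|\le\mu\big(\lambda^k\max_i\|\hat e_i(0)\|+\bar w+\bar v\big).\tag{10}$$
This implies both conclusions of [1, Theorem 1].

The following conditions are understood for all $i,j,k$. The first three are those of [1].

**Condition 1.** The pair $(A_{ii}(k),\sqrt{Q_i(k)})$ is uniformly reachable. We take $t$ and $\varrho$ common to all $i$.

**Condition 2.** $0\le Q_i(k)\le q_uI$ and $r_lI\le R_i(k)\le r_uI$, where $r_l>0$.

**Condition 3.** $P_i(k)\le p_uI$.

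**Condition 4.** $\vartheta_{ij}(k)\ge\vartheta_l>0$.

The aim is to find which decoupling variables make Condition 3 sufficient for (10), and for which plants Condition 3 can then be met.

## IV. Stability Analysis for the Time-Varying Case

### A. Stability of the estimate error system: admissible decoupling variables

Let $W_{ij}(k)=\vartheta_{ij}^{-2}(k)$ for $j\in\mathbb N_i(k)$, and $W_{ij}(k)=0$ otherwise. Define
$$b_T=\sup_{l\ge0}\|\Phi_W(l+T,l)\|_\infty,\qquad\beta=\lim_{T\to\infty}b_T^{1/T}.\tag{11}$$
Under Condition 4 the sequence $b_T$ is finite and submultiplicative. Hence the limit exists and $b_T\ge\beta^T$. We call the decoupling variables *admissible* if $\beta\le1$.

Put $\Gamma_{ij}(k)=J_i(k+1)A_{ij}(k)$. On block-diagonal matrices, define the order-preserving linear map
$$[\mathfrak L_k(X)]_i=\sum_{j\in\mathbb N_i(k)}\vartheta_{ij}^2(k)\Gamma_{ij}(k)X_j\Gamma_{ij}^\top(k).$$
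Let $\mathfrak L_{k,l}=\mathfrak L_{k-1}\circ\cdots\circ\mathfrak L_l$, with $\mathfrak L_{l,l}$ the identity. By (6) and (9), $P=\mathrm{Diag}(P_1,\dots,P_s)$ satisfies
$$P(k+1)=\mathfrak L_k(P(k))+U(k),\qquad U_i(k)=J_iQ_i(k)J_i^\top+K_iR_iK_i^\top,\tag{12}$$
where $J_i$, $K_i$ and $R_i$ are taken at time $k+1$.

**Proposition 1.** Under Conditions 1, 2 and 4, for all $l\ge0$,
$$P(l+t)\ge\mathfrak L_{l+t,l}(P(l))+\delta I,\qquad\delta=\frac{\min\{1,\vartheta_l\}^{2t}\varrho}{1+t^2c_u^2a_u^{2t}q_u/r_l}.\tag{13}$$

*Proof.* Iterating (12) gives
$$P(l+t)-\mathfrak L_{l+t,l}(P(l))=\sum_{m=l}^{l+t-1}\mathfrak L_{l+t,m+1}(U(m)).$$
Keep only the term $j=i$ in each application of $\mathfrak L$. The $i$th block is then at least $\min\{1,\vartheta_l\}^{2t}\Sigma_i$, where
$$\Sigma_i=\sum_{m=l}^{l+t-1}\Phi_{\Gamma_{ii}}(l+t,m+1)U_i(m)\Phi_{\Gamma_{ii}}^\top(l+t,m+1).$$

Consider the isolated $i$th subsystem, started from zero at time $l$ and driven by independent white noises with covariances $Q_i$ and $R_i$. The matrix $\Sigma_i$ is the error covariance at time $l+t$ of its filter with gains $K_i$.

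Write the final state as $G\mathbf w$ and the stacked outputs as $O\mathbf w+\mathbf v$, where $\mathbf w$ has covariance $I$ and $\mathbf v$ has covariance $\mathbf R\ge r_lI$. Condition 1 gives $GG^\top\ge\varrho I$. The matrix $O$ has $t\times t$ blocks, each of norm at most $c_ua_u^t\sqrt{q_u}$, so $\|O\|\le tc_ua_u^t\sqrt{q_u}$. Comparison with the minimum-variance linear estimator gives
$$\Sigma_i\ge G(I+O^\top\mathbf R^{-1}O)^{-1}G^\top\ge\frac{\varrho}{1+\|O\|^2/r_l}I.\qquad∎$$

**Theorem 1.** Fix the neighbor sets and decoupling variables satisfying Condition 4. The following assertions are equivalent:

1) $\beta\le1$.
2) For every LIS with these neighbor sets, the estimator (5)–(8) is exponentially stable whenever Conditions 1–3 hold.

If $\beta\le1$ and Conditions 1–3 hold, the LIS is also set detectable. If moreover all row sums of $W(k)$ are at most one, then $\mu$ and $\lambda$ in (10) depend only on $a_u$, $c_u$ and the constants in Conditions 1–3.

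*Proof.* In Steps 1–3, assume $\beta\le1$ and Conditions 1–3.

*Step 1. A comparison inequality.* Define
$$\mathbb D_i(l,l)=\mathbb B,\qquad\mathbb D_i(k+1,l)=\sum_j\Gamma_{ij}(k)\mathbb D_j(k,l).$$
Let $m(k)=\Phi_W(k,l)\mathbf 1$ and $X(k)=\mathfrak L_{k,l}(I)$. We claim that
$$yy^\top\le m_i(k)X_i(k)\quad\text{for all }y\in\mathbb D_i(k,l).\tag{14}$$
This holds for $k=l$. Suppose it holds at $k$, and let $y=\sum_j\Gamma_{ij}y_j$ with $y_j\in\mathbb D_j(k,l)$. For every $u$, the Cauchy–Schwarz inequality gives
$$(u^\top y)^2\le\Big(\sum_j\sqrt{W_{ij}m_j}\,\sqrt{\vartheta_{ij}^2u^\top\Gamma_{ij}X_j\Gamma_{ij}^\top u}\Big)^2\le m_i(k+1)\,u^\top X_i(k+1)u.$$
This proves (14).

*Step 2. Exponential decay.* By (13) and Condition 3,
$$\mathfrak L_{l+t,l}(P(l))\le(1-\delta/p_u)P(l+t).$$
Also, $\mathfrak L_k(P(k))\le P(k+1)$ by (12), and $I\le P(l)/\delta$ for $l\ge t$ by (13). Thus (14) yields
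$$\|y\|^2\le\frac{p_u}{\delta}\Big(1-\frac\delta{p_u}\Big)^{\lfloor(k-l)/t\rfloor}b_{k-l}\quad\text{for }y\in\mathbb D_i(k,l),\ k\ge l\ge t.$$
The right side decays exponentially in $k-l$ because $\beta\le1$.

By (9), both $\|K_i\|$ and $\|J_i\|$ are at most $\kappa=1+p_uc_u(1+c_u)/r_l$. The steps before time $t$ therefore enlarge radii by a factor of at most $(\kappa a_u)^t$. Hence there are $\mu_1$ and $0<\lambda<1$ with
$$\mathbb D_i(k,l)\subseteq\mu_1\lambda^{k-l}\mathbb B\quad\text{for all }k\ge l\ge0.\tag{15}$$
If the row sums of $W$ are at most one, then $b_T\le1$ and we may take $\vartheta_l=1$. This gives the stated dependence of the constants.

*Step 3. Stability and set detectability.* Suppose sets $\mathbb S_i(k)$ satisfy $\mathbb S_i(l)\subseteq h_0\mathbb B$ and
$$\mathbb S_i(k+1)\subseteq\sum_j\Gamma_{ij}(k)\mathbb S_j(k)+h_1\mathbb B.$$
Induction and (15) give
$$\mathbb S_i(k)\subseteq h_0\mathbb D_i(k,l)+h_1\sum_{m=l+1}^k\mathbb D_i(k,m)\subseteq\mu_1\Big(\lambda^{k-l}h_0+\frac{h_1}{1-\lambda}\Big)\mathbb B.\tag{16}$$

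The error obeys
$$\hat e_i(k+1)=\sum_j\Gamma_{ij}(k)\hat e_j(k)+J_i(k+1)w_i(k)-K_i(k+1)v_i(k+1).$$
Applying (16) to the singletons $\{\hat e_i(k)\}$, with $h_1=\kappa(\bar w+\bar v)$, proves (10).

Since $x=J_ix+K_iC_ix$, the bound (16) also applies to $\mathbb Z_i^\sigma(k,l)$, with $h_0=1$ and $h_1=\kappa\sigma$. For large $T$ and small $\sigma$ we obtain $\mathbb Z_i^\sigma(l+T,l)\subseteq\frac12\mathbb B$ for all $i$ and $l$. Hence $\gamma^*<1$.

*Step 4. The converse.* Suppose $\beta>1$, and choose $1/\beta<a<1/\sqrt\beta$. Take scalar subsystems with
$$A(k)=aW(k),\qquad C_i=c>0,\qquad Q_i=R_i=P_i(0)=1.$$
This LIS has the prescribed neighbor sets, and Conditions 1 and 2 hold. Every state is measured, so it also meets the detectability assumption of [1].

Equation (6) becomes $\bar P_i(k+1)=a^2\sum_jW_{ij}(k)P_j(k)+1$. Since $P_j\le\bar P_j$ and $a^2\beta<1$,
$$\bar P_i(k)\le\bar p:=\sum_{T\ge0}a^{2T}b_T<\infty.$$
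So Condition 3 holds, with $\bar p$ independent of $c$.

We have $J_i(k)\ge\eta:=1/(1+c^2\bar p)$. Choose $c$ so small that $\eta a\beta>1$. For $\hat e(0)=w(k)=\mathbf 1$ and $v=0$, one has $\hat e(l)\ge\eta\mathbf 1$ entrywise for all $l$. Therefore
$$\hat e(l+T)\ge\eta(\eta a)^T\Phi_W(l+T,l)\mathbf 1.$$
It follows that $\sup_k\|\hat e(k)\|_\infty\ge\eta(\eta a\beta)^T$ for every $T$. The error is unbounded, so assertion 2) fails. ∎

**Corollary 1.** Under Conditions 1–3, the estimator is exponentially stable for each of the rules
$$\vartheta_{ij}^2(k)=|\mathbb I_i(k)|+1,\qquad\vartheta_{ij}^2(k)=|\mathbb O_i(k+1)|+1,\qquad\vartheta_{ij}^2(k)=|\mathbb O_j(k)|+1.$$

*Proof.* Let $N(k)$ be the 0–1 matrix with $N_{ij}(k)=1$ exactly when $j\in\mathbb N_i(k)$. Let $\Lambda(k)=\mathrm{Diag}(|\mathbb O_i(k)|+1)$. For the first rule, $W(k)$ is row stochastic. For the third, $W(k)=N(k)\Lambda^{-1}(k)$ is column stochastic. For the second, $\Lambda(k+1)W(k)\Lambda^{-1}(k)$ is column stochastic, and $I\le\Lambda\le sI$. In all three cases $b_T$ is bounded. ∎

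**Remark 2.** The first rule strengthens [1, Theorem 2], and the second recovers [1, Theorem 1]. The third is the rule of [6], now for time-varying systems.

The look-ahead in the second rule cannot be removed. Take $s=2$, one edge that reverses at each step, and $\vartheta_{ij}^2(k)=|\mathbb O_i(k)|+1$. Then $W$ alternates between $\begin{bmatrix}1/2&0\\1&1\end{bmatrix}$ and $\begin{bmatrix}1&1\\0&1/2\end{bmatrix}$, so $\beta^2=1+\sqrt3/2>1$.

**Corollary 2.** Assume Conditions 1 and 2. Suppose there are gains $L_i(k)$ with $\|L_i\|\le\kappa_0$ and $\|I-L_iC_i\|\le\kappa_0$ such that
$$F_i(k)=(I-L_i(k+1)C_i(k+1))A_{ii}(k)$$
satisfies $\|\Phi_{F_i}(k,l)\|\le\mu_0\lambda_0^{k-l}$. Suppose also that
$$\sum_{j\ne i}\|A_{ij}(k)\|\le a<1,\qquad\frac{\lambda_0^2}{1-a}+\mu_0^2\kappa_0^2a<1.$$
Then the choice $W_{ij}=\|A_{ij}\|$ for $j\ne i$ and $W_{ii}=1-\sum_{j\ne i}\|A_{ij}\|$ gives Condition 3 and exponential stability.

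*Proof.* Let $p(k)=\max_{j,\,m\le k}\|P_j(m)\|$. Substituting $L_i$ for the Kalman gain gives
$$P_i(k+1)\le(1-a)^{-1}F_i(k)P_i(k)F_i^\top(k)+\kappa_0^2\big(ap(k)+q_u+r_u\big)I.$$
Iterating,
$$p(k)\le\mu_0^2p(0)+\frac{\mu_0^2\kappa_0^2\big(ap(k)+q_u+r_u\big)}{1-\lambda_0^2/(1-a)}.$$
The coefficient of $p(k)$ on the right is below one, so $p(k)$ is bounded. Since $W$ is row stochastic, Theorem 1 applies. ∎

Such gains, with $\lambda_0<1$, exist when each $(C_i(k),A_{ii}(k))$ is uniformly detectable [18]. The weak-coupling result [1, Theorem 3] requires this of the inflated pair $(C_i,\sqrt2\vartheta_iA_{ii})$.

### B. Boundedness of the DMRE: a necessary and sufficient condition

By Theorem 1, every plant covered by an admissible, bounded DMRE is set detectable. To reach all such plants, we let each subsystem run (5)–(8) with several choices of weights.

**Condition 5.** $Q_i(k)\ge q_lI$ with $q_l>0$, and $P_i(0)=I$.

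This concerns only the tuning. Each subsystem $j$ holds a finite *bank* of pairs $(\hat x_j^\alpha(k),P_j^\alpha(k))$ and sends it to its out-neighbors. The initial bank is the single pair $(\hat x_j(0),I)$.

Fix $i$ and $k$, and omit time indices. Let $\mathbb J=\{j:A_{ij}\ne0\}$. Let $\Delta$ be the simplex of probability vectors $\omega=(\omega_{j\alpha})$ indexed by $j\in\mathbb J$ and the members $\alpha$ of bank $j$. Put
$$Y_j(\omega)=\sum_\alpha\omega_{j\alpha}(P_j^\alpha)^{-1}.$$
Call $\omega$ *regular* if $Y_j(\omega)>0$ for all $j\in\mathbb J$. For regular $\omega$, define
$$\begin{aligned}\bar x(\omega)&=\sum_{j\in\mathbb J}A_{ij}Y_j^{-1}(\omega)\sum_\alpha\omega_{j\alpha}(P_j^\alpha)^{-1}\hat x_j^\alpha,\\ \bar P(\omega)&=\sum_{j\in\mathbb J}A_{ij}Y_j^{-1}(\omega)A_{ij}^\top+Q_i.\end{aligned}\tag{17}$$

Subsystem $i$ selects a finite nonempty set $\Omega$ of regular weights. Applying (7) and (8) to each resulting prediction gives its new bank. When all banks are singletons, this is (5)–(8) with $\vartheta_{ij}^2=1/\omega_j$. For banks, Condition 3 and (10) refer to all members, so any member can serve as the output.

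If $\mathbb J$ is empty, the only prediction is $(0,Q_i)$. The bounds below are immediate in that case, and we do not treat it separately.

For every $\omega\in\Delta$, define $H(\omega)\ge0$ by
$$\|x\|_{H(\omega)}^2=\inf\Big\{\sum_j\|\xi_j\|_{Y_j(\omega)}^2+\|\zeta\|_{Q_i^{-1}}^2:\ \sum_jA_{ij}\xi_j+\zeta=x\Big\}.\tag{18}$$
The right side is a quadratic form in $x$. As a function of $\omega$ it is an infimum of affine functions, hence concave and upper semicontinuous. For regular $\omega$, the minimum-norm formula gives $H(\omega)=\bar P^{-1}(\omega)$.

Let $\omega^0$ minimize $\det\bar P(\omega)$ over the regular weights. It exists because $\bar P(\omega)\ge q_lI$, and $\|\bar P(\omega)\|\to\infty$ when some $\sum_\alpha\omega_{j\alpha}$ tends to zero. Write
$$\bar P^0=\bar P(\omega^0),\qquad H^0=(\bar P^0)^{-1},\qquad\chi=\|\bar P^0\|^{1/2},\qquad\nu=\sup_{i,k}\min\{n_i,|\mathbb N_i(k)|\}.$$

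We consider three rules.

- **Rule 1 (one pair).** Use $\omega^0$ if $n_i\le|\mathbb J|$, and uniform weights otherwise.
- **Rule 2 (fixed accuracy $0<\epsilon<1/3$).** Take an $(\epsilon/\sqrt{n_i})$-net $\mathbb U$ of the unit sphere with at most $(1+2\sqrt{n_i}/\epsilon)^{n_i}$ points. For $u\in\mathbb U$, let $x_u=(\bar P^0)^{1/2}u$, and let $\omega^u$ maximize $\|x_u\|^2_{H(\omega)}$ on $\Delta$. Use $\Omega=\{(1-\epsilon)\omega^u+\epsilon\omega^0:u\in\mathbb U\}$.
- **Rule 3 (self-tuning).** Use Rule 2 with the local, current value $\epsilon=1/(3+3\chi)$.

The net exists by the usual volume argument. Each rule is causal and uses only the local model and the in-neighbors' banks. The optimizations are concave maximizations, of $\log\det H(\omega)$ or of $\|x_u\|_{H(\omega)}^2$.

To measure what the rules lose, introduce the norm $g$ defined by
$$g^2(x)=\min\Big\{\max_{j,\alpha}\|\xi_j\|_{(P_j^\alpha)^{-1}}^2+\|\zeta\|_{Q_i^{-1}}^2:\ \sum_jA_{ij}\xi_j+\zeta=x\Big\}.\tag{19}$$

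**Proposition 2.** One has $g(x)=\max_{\omega\in\Delta}\|x\|_{H(\omega)}$, and
$$\|x\|_{H^0}\le g(x)\le\sqrt{n_i}\,\|x\|_{H^0},\tag{20}$$
$$g(x)\le\tau\max_{\omega\in\Omega}\|x\|_{H(\omega)}.\tag{21}$$
Here $\tau=\sqrt\nu$ for Rule 1, and $\tau=1/(1-3\epsilon)$ for Rules 2 and 3. For the latter rules, $\bar P(\omega)\le\bar P^0/\epsilon$ for all $\omega\in\Omega$.

*Proof.* The objective in (18) is continuous, affine in $\omega$ and convex in $(\xi,\zeta)$. Both domains are convex and $\Delta$ is compact. By Sion's minimax theorem [20], the maximum over $\omega$ and the infimum can be exchanged. This proves the formula for $g$ and the left half of (20).

For $\omega\in\Delta$ and $0\le\theta<1$, the weight $(1-\theta)\omega^0+\theta\omega$ is regular. Concavity of $H$ and optimality of $\omega^0$ imply
$$\det\big((1-\theta)H^0+\theta H(\omega)\big)\le\det H^0.$$
Differentiating at $\theta=0$ gives $\mathrm{Tr}(\bar P^0H(\omega))\le n_i$. Hence $H(\omega)\le n_iH^0$, which completes (20).

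For singleton banks and uniform weights, the objective in (18) is at least $1/|\mathbb J|$ times that in (19). Together with (20), this proves (21) for Rule 1.

For Rules 2 and 3, normalize $\|x\|_{H^0}=1$ and choose $u\in\mathbb U$ with $\|x-x_u\|_{H^0}\le\epsilon/\sqrt{n_i}$. By (20), $g(x-x_u)\le\epsilon\le\epsilon g(x)$. The seminorm $\|\cdot\|_{H(\omega^u)}$ is at most $g$ and equals $g$ at $x_u$. Therefore
$$\|x\|_{H(\omega^u)}\ge g(x_u)-g(x-x_u)\ge(1-2\epsilon)g(x).$$
Concavity gives
$$H\big((1-\epsilon)\omega^u+\epsilon\omega^0\big)\ge(1-\epsilon)H(\omega^u)+\epsilon H^0.$$
The first term yields (21), since $\sqrt{1-\epsilon}\,(1-2\epsilon)\ge1-3\epsilon$. The second yields $\bar P(\omega)\le\bar P^0/\epsilon$. ∎

**Theorem 2.** Under Conditions 2 and 5, the following assertions are equivalent:

1) The LIS is set detectable.
2) Condition 3 holds for some selection of the sets $\Omega$, causal or not.
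3) Condition 3 holds for Rule 3.

Condition 3 also holds for Rule 1 if $\gamma^*<1/\sqrt\nu$, and for Rule 2 if $\gamma^*<1-3\epsilon$. Whenever Condition 3 holds, the estimator is exponentially stable.

For each rule, fix a certificate $(\gamma,T,\sigma)$ with $\gamma$ below its threshold, which is $1$ for Rule 3. Then $p_u$, $\mu$, $\lambda$ and a bound on all bank sizes depend only on this certificate, the threshold, $a_u$, $c_u$, $n_u$, $q_l$, $q_u$, $r_l$ and $r_u$.

*Proof.* Assertion 3) trivially implies assertion 2).

*Step 1. A one-step contraction.* Assume Condition 3, and put
$$\delta_0=\min\{1,(1/q_l+c_u^2/r_l)^{-1}\},\qquad\lambda=\sqrt{1-\delta_0/p_u}.$$
Let $K$, $J$ and $P$ be obtained from a regular $\omega$ by (17) and (8). By (9),
$$P=J(\bar P(\omega)-Q_i)J^\top+JQ_iJ^\top+KR_iK^\top.$$
Optimality of the Kalman gain for the prior covariance $Q_i$ gives
$$JQ_iJ^\top+KR_iK^\top\ge(Q_i^{-1}+C_i^\top R_i^{-1}C_i)^{-1}\ge\delta_0I.$$
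Thus $P\ge\delta_0I$ and $J(\bar P(\omega)-Q_i)J^\top\le\lambda^2P$.

For $D>0$, the inequality $MDM^\top\le\theta^2P$ implies $\|My\|_{P^{-1}}\le\theta\|y\|_{D^{-1}}$. Applying this to the three terms of $P$ shows that, for any vectors $\xi_j$, $w$ and $v$,
$$\Big\|J\Big(\sum_jA_{ij}\xi_j+w\Big)+Kv\Big\|_{P^{-1}}\le\lambda\Big(\sum_j\|\xi_j\|_{Y_j}^2\Big)^{1/2}+\frac{\|w\|}{\sqrt{q_l}}+\frac{\|v\|}{\sqrt{r_l}}.\tag{22}$$

*Step 2. Condition 3 implies stability.* Let $V(k)=\max_{i,\alpha}\|\hat e_i^\alpha(k)\|_{(P_i^\alpha(k))^{-1}}$. The error of the new pair is $J(\sum_jA_{ij}\xi_j+w_i)-Kv_i$, where
$$\xi_j=Y_j^{-1}\sum_\alpha\omega_{j\alpha}(P_j^\alpha)^{-1}\hat e_j^\alpha.$$
Expanding the squares gives
$$0\le\sum_\alpha\omega_{j\alpha}\|\hat e_j^\alpha-\xi_j\|_{(P_j^\alpha)^{-1}}^2=\sum_\alpha\omega_{j\alpha}\|\hat e_j^\alpha\|_{(P_j^\alpha)^{-1}}^2-\|\xi_j\|_{Y_j}^2.$$
Hence $\sum_j\|\xi_j\|_{Y_j}^2\le V^2(k)$, and (22) yields
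$$V(k+1)\le\lambda V(k)+\bar w/\sqrt{q_l}+\bar v/\sqrt{r_l}.$$
Consequently,
$$\|\hat e_i^\alpha(k)\|\le\sqrt{p_u}\Big(\lambda^k\max_j\|\hat e_j(0)\|+\frac{\bar w/\sqrt{q_l}+\bar v/\sqrt{r_l}}{1-\lambda}\Big).$$

*Step 3. Assertion 2) implies assertion 1).* Fix $l$. Let $F(k)$ be the supremum of $\|x\|_{(P_i^\alpha(k))^{-1}}$ over $i$, $\alpha$ and $x\in\mathbb Z_i^\sigma(k,l)$. Then $F(l)\le\delta_0^{-1/2}$.

A point of $\mathbb Z_i^\sigma(k+1,l)$ has the form $x=\sum_jA_{ij}\xi_j$ with $\xi_j\in\mathbb Z_j^\sigma(k,l)$ and $\|C_ix\|\le\sigma$. Since the weights sum to one, $\sum_j\|\xi_j\|_{Y_j}^2\le F^2(k)$. Applying (22) to $x=Jx+KC_ix$ gives
$$F(k+1)\le\lambda F(k)+\sigma/\sqrt{r_l}.$$
Every point of $\mathbb Z_i^\sigma(l+T,l)$ therefore has norm at most
$$\sqrt{p_u}\,\big(\lambda^T\delta_0^{-1/2}+T\sigma/\sqrt{r_l}\big).$$
Choosing $T$ large and then $\sigma$ small makes this at most $1/2$. Hence $\gamma^*<1$.

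*Step 4. The three rules are bounded.* Define
$$\mathbb S_i(k)=\{x:\|x\|_{(P_i^\alpha(k))^{-1}}\le1\text{ for all }\alpha\},$$
so that $\mathbb S_i(0)=\mathbb B$. For given $i$ and $k$, let $\mathbb G$ be the unit ball of $g$. By (19),
$$\mathbb G\subseteq\sum_jA_{ij}(k)\mathbb S_j(k)+\sqrt{q_u}\,\mathbb B.\tag{23}$$
Each new pair has $P^{-1}=H(\omega)+C_i^\top R_i^{-1}C_i$. Hence (21) gives
$$\mathbb S_i(k+1)\subseteq\{x\in\tau\mathbb G:\|C_i(k+1)x\|\le\sqrt{r_u}\}.\tag{24}$$

For Rules 1 and 2, $\tau$ is constant and $\tau\gamma<1$. Lemma A1 in the Appendix then applies to (23) and (24).

For Rule 3, $\tau=1+1/\chi$. The left half of (20) gives $\mathbb G\subseteq\chi\mathbb B$, so
$$\tau\mathbb G\subseteq\mathbb G+\mathbb B.$$
Lemma A1 now applies with multiplier $1$ and additive radius $1+\sqrt{q_u}$. It requires only $\gamma<1$.

In every case, $\mathbb S_i(k)\subseteq\bar h\mathbb B$ for a constant $\bar h$. By (23), $\mathbb G\subseteq\phi\mathbb B$, where $\phi=a_u\bar h+\sqrt{q_u}$.

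For Rule 1, (21) shows that the unit ball of $\|\cdot\|_{H(\omega)}$ lies in $\sqrt\nu\,\phi\mathbb B$. Thus $P\le\bar P(\omega)\le\nu\phi^2I$.

For Rules 2 and 3, (20) similarly gives $\chi\le\sqrt{n_u}\,\phi$. Proposition 2 then yields
$$P\le\bar P(\omega)\le n_u\phi^2\epsilon^{-1}I.$$
Under Rule 3, $\epsilon^{-1}\le3+3\sqrt{n_u}\,\phi$. This bounds both $P$ and the bank size. All constants have the stated dependence. ∎

**Remark 3.** By Theorems 1 and 2, Rule 3 is exponentially stable on every plant covered by [1, Theorems 1 and 2], or by any admissible decoupling variables satisfying Conditions 1–4. It does not need to know a certificate.

For scalar subsystems $\nu=1$, so Rule 1 already reaches the exact threshold. A degree rule with $\vartheta_{ii}^2=d$, in contrast, gives an unbounded DMRE as soon as an unmeasured subsystem has a constant $|A_{ii}|>1/\sqrt d$.

### C. Limits of a single gain

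Consider (5) and (7) with arbitrary gains. A gain rule is *causal* if $K_i(k)$ is a function of $A(0),\dots,A(k-1)$, of $C(1),\dots,C(k)$, and of the neighbor sets at all times. It is *sign-blind* if the gains are unchanged when blocks $A_{ij}(l)$ are replaced by their negatives.

Such a rule may be centralized and need not use a DMRE. For fixed tuning matrices, Rule 1 and the rules of Corollaries 1 and 2 have both properties.

**Theorem 3.** Let $\nu\ge2$ be a power of two, and let $\gamma>2/\sqrt\nu$. For every causal sign-blind rule there is an LIS with $s=n_i=\nu$ and $\gamma^*\le\gamma$ on which some noise-free error trajectory grows exponentially.

*Proof. Step 1. Every gain is large in some direction.* Let $S$ be the Sylvester–Hadamard matrix of order $\nu$ divided by $\sqrt\nu$. It is symmetric, with $S^2=I$, $\mathrm{Tr}\,S=0$ and entries $\pm1/\sqrt\nu$.

Give every subsystem the output matrix $C_0=(I-S)/2$. Let $\Pi=I-C_0=S+C_0$, which is the orthogonal projector onto $\ker C_0$. For $L\ge1$, define
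$$\mathbb F=\{\mathbf e_a,\ LC_0\mathbf e_a:a=1,\dots,\nu\}.$$
All these vectors are nonzero and have norm at most $L$.

For any gain $K$, put $J=I-KC_0$ and $M=\max_{f\in\mathbb F}\|J^\top f\|_1$. Since $J\Pi=\Pi$,
$$\frac\nu2=\mathrm{Tr}(\Pi J)=\mathrm{Tr}(SJ)+\mathrm{Tr}(C_0J)\le\sqrt\nu\,M+\frac{\nu M}L.$$
Thus $M\ge M_L:=\nu/(2\sqrt\nu+2\nu/L)$. Fix $L$ so large that $\gamma M_L>1$.

*Step 2. Construction of the plant.* Let $f_j(0)=\mathbf e_1$ and $A^+_{ij}(k)=\gamma\mathbf e_jf_j^\top(k)$ for all $i,j$. The topology will be complete at all times. Once $A^+(0),\dots,A^+(k-1)$ are defined, the rule determines $J_j(k)$. Choose $f_j(k)\in\mathbb F$ with $\|J_j^\top(k)f_j(k)\|_1\ge M_L$. This defines the entire sequence $A^+$.

Now put $A_{ij}(k)=\pm A^+_{ij}(k)$, using the sign of $f_i^\top(k+1)J_i(k+1)\mathbf e_j$, with $+$ at zero. Because the rule is sign-blind, its gains for $A$ are those for $A^+$.

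Take $\hat e_j(0)=\mathbf e_1$ and no noise. The scalars $y_i(k)=f_i^\top(k)\hat e_i(k)$ satisfy $y_i(0)=1$ and
$$y_i(k+1)=\gamma\sum_j\big|f_i^\top(k+1)J_i(k+1)\mathbf e_j\big|\,y_j(k).$$
Hence $y_i(k)\ge(\gamma M_L)^k$, and $\|\hat e_i(k)\|\ge(\gamma M_L)^k/L$.

*Step 3. The index.* If $x=\sum_jA_{ij}(k)\xi_j$, then $\|x\|_\infty=\gamma\max_j|f_j^\top(k)\xi_j|$. For $f\in\mathbb F$, we have $|f^\top\xi|\le L$ on $\mathbb B$, and
$$|f^\top\xi|\le\max\{\|\xi\|_\infty,L\sigma\}\quad\text{whenever }\|C_0\xi\|\le\sigma.$$
Take $\sigma=\min\{1,\gamma\}^T$. Induction gives $\|x\|_\infty\le L\gamma^m$ on $\mathbb Z_i^\sigma(l+m,l)$ for $1\le m\le T$. Thus $\gamma^*\le(\sqrt\nu L)^{1/T}\gamma$ for every $T$, and so $\gamma^*\le\gamma$. ∎

For $\nu\ge8$ one can take $\gamma<1$. Rule 3 is then exponentially stable on the plant that defeats the given single-gain rule.

## V. Stability Analysis for the Time-Invariant Case

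For a constant topology and constant decoupling variables, $\beta=\rho(W)$. The test of Theorem 1 becomes $\rho(W)\le1$.

Entrywise, $W\ge N/\max_{i,j}\vartheta_{ij}^2$. Hence the smallest admissible value of $\max_{i,j}\vartheta_{ij}^2$ is $\rho(N)$, attained by the uniform choice. For a bidirectional star this is $1+\sqrt{s-1}$, whereas both rules of [1] assign $s$ to the center.

The next theorem shows that the threshold of Rule 1 is exact for a single admissible DMRE, even on time-invariant plants.

**Theorem 4.** For every integer $\nu\ge1$ and every $\gamma>1/\sqrt\nu$, there is a time-invariant LIS with $s=n_i=\nu$ and $\gamma^*\le\gamma$ that has the following property. Under Conditions 1, 2 and 4, the DMRE (6), (8) is unbounded for all admissible decoupling variables, including time-varying ones.

*Proof.* Read indices modulo $\nu$, and take $C_i=0$ and $A_{ij}=\gamma\mathbf e_{i+j}\mathbf e_{i+j}^\top$. Then
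$$\Big\|\sum_jA_{ij}\xi_j\Big\|_\infty\le\gamma\max_j\|\xi_j\|_\infty,$$
so $\gamma^*\le\gamma$.

Here $P_i=\bar P_i$, and the diagonal entries satisfy
$$[P_i(k+1)]_{aa}\ge\gamma^2\,[P_{a-i}(k)]_{aa}/W_{i,a-i}(k).$$
Let $\pi(k)$ be the geometric mean of the $\nu^2$ numbers $[P_i(k)]_{aa}$. Let $\psi(k)$ be the geometric mean of the entries of $W(k)$. Multiplying over $i$ and $a$ gives $\pi(k+1)\ge\gamma^2\pi(k)/\psi(k)$. Proposition 1 gives $\pi(t)\ge\delta$.

The number $\mathbf 1^\top\Phi_W(t+T,t)\mathbf 1$ is a sum of products over $\nu^{T+1}$ paths. Each entry of each factor $W(k)$ occurs in a fraction $\nu^{-2}$ of them. By the arithmetic–geometric mean inequality,
$$\nu b_T\ge\mathbf 1^\top\Phi_W(t+T,t)\mathbf 1\ge\nu^{T+1}\prod_{k=t}^{t+T-1}\psi(k).$$
Therefore $\pi(t+T)\ge\delta(\nu\gamma^2)^T/b_T$. This tends to infinity because $\nu\gamma^2>1\ge\beta$. ∎

**Remark 4.** For $\nu\ge2$ and $\gamma<1$, these plants satisfy the hypothesis of Theorem 2 and violate that of [1, Theorem 1] for every allowed tuning. Theorem 4 concerns boundedness of the DMRE only. Divergence of the error itself is shown in Theorem 3 and in the next example.

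## VI. Example

Take nine scalar sources, one scalar hub and nine two-dimensional leaves. The sources have zero dynamics, and only the leaves are measured. Apart from noise,
$$x_{\rm hub}^+=0.9\,x_{\rm hub}+\varepsilon\sum x_{\rm source},$$
$$x_{\rm leaf}^+=\begin{bmatrix}0&1\\0&0\end{bmatrix}x_{\rm leaf}+\varepsilon\begin{bmatrix}1\\2\end{bmatrix}x_{\rm hub},\qquad z_{\rm leaf}=\begin{bmatrix}1&0\end{bmatrix}x_{\rm leaf}.$$
The plant has spectral radius $0.9$ for every $\varepsilon>0$. Let all $Q_i$, $R_i$ and $P_i(0)$ be identities.

Both rules of [1] give the hub $\vartheta^2=10$, so $P_{\rm hub}(k)\ge8.1^k$. They give a leaf $\vartheta^2=\theta\in\{1,2\}$. With $p=[P_{\rm leaf}(k)]_{22}$ and $h=\theta\varepsilon^2P_{\rm hub}(k)$,
$$\bar P_{\rm leaf}(k+1)=\begin{bmatrix}\theta p+1+h&2h\\2h&1+4h\end{bmatrix}.$$
The second component of the gain and the next value of $p$ are
$$K^{(2)}=\frac{2h}{\theta p+2+h},\qquad p^+=1+\frac{4h(\theta p+2)}{\theta p+2+h}\le8p+9.$$
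Thus $p=O(8^k)$, $p/h\to0$ and $K^{(2)}\to2$.

Suppose there is no noise and no initial error at the hub and the sources. The second error component of a leaf is then multiplied by $-K^{(2)}\ne0$ at each step. Both degree rules therefore produce exponentially growing errors, however small $\varepsilon$ is.

Now take $\varepsilon=0.01$ and the weights of Corollary 2. Then
$$P_{\rm hub}(k+1)=\frac{0.81}{0.91}P_{\rm hub}(k)+1.09,$$
so $P_{\rm hub}(k)<10$. It follows that $[\bar P_{\rm leaf}]_{22}<1.2$ and $[\bar P_{\rm leaf}]_{11}<2.3$. Condition 3 holds with $p_u=10$, and Theorem 1 gives exponential stability with the same messages as in [1].

## VII. Conclusion

Under Conditions 1, 2 and 4, a bounded DMRE guarantees exponential stability on all plants with a given topology exactly when $\beta\le1$. With finite banks and uniformly positive definite tuning, a bounded DMRE exists exactly for the set-detectable plants, and one causal rule covers all of them. With one pair per subsystem, the sharp worst-case threshold for boundedness is $1/\sqrt\nu$.

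Set detectability is the limit of this family of estimators. It is not claimed to be necessary for estimators that exploit correlations between subsystems. The banks require online convex optimization, and we have not determined whether their size must grow exponentially with the subsystem dimension.

## Appendix

**Lemma A1.** Let $(\gamma,T,\sigma)$ be a certificate, and let $\tau\ge1$ satisfy $\tau\gamma<1$. Suppose $\mathbb S_i(0)\subseteq\mathbb B$ and
$$\mathbb S_i(k+1)\subseteq\Big\{x\in\tau\sum_jA_{ij}(k)\mathbb S_j(k)+h_1\mathbb B:\ \|C_i(k+1)x\|\le h_2\Big\}.$$
Then $\mathbb S_i(k)\subseteq\bar h\mathbb B$ for all $i$ and $k$, where $\bar h$ depends only on $\gamma$, $T$, $\sigma$, $\tau$, $a_u$, $c_u$, $h_1$ and $h_2$.

*Proof.* Put $d_m=h_1\sum_{q=0}^{m-1}(\tau a_u)^q$, with $d_0=0$, and
$$M=\max\Big\{1,\ \frac{h_2+c_ud_T}\sigma,\ \frac{d_T}{1-(\tau\gamma)^T}\Big\}.$$
Suppose $\mathbb S_i(l)\subseteq M\mathbb B$ for all $i$, as is true for $l=0$. We show that
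$$\mathbb S_i(l+m)\subseteq M\tau^m\mathbb Z_i^\sigma(l+m,l)+d_m\mathbb B,\qquad0\le m\le T.\tag{25}$$

The case $m=0$ is the supposition. If (25) holds for some $m<T$, any $x\in\mathbb S_i(l+m+1)$ can be written as
$$x=M\tau^{m+1}y+\zeta,\qquad y\in\sum_jA_{ij}(l+m)\mathbb Z_j^\sigma(l+m,l),$$
with $\|\zeta\|\le\tau a_ud_m+h_1=d_{m+1}$. Then
$$\|C_i(l+m+1)y\|\le(h_2+c_ud_T)/M\le\sigma.$$
So $y\in\mathbb Z_i^\sigma(l+m+1,l)$, which completes the induction.

By (2) and (25),
$$\mathbb S_i(l+T)\subseteq\big(M(\tau\gamma)^T+d_T\big)\mathbb B\subseteq M\mathbb B.$$
The supposition therefore holds at every multiple of $T$. At intermediate times, (25) and $\mathbb Z_i^\sigma(l+m,l)\subseteq a_u^m\mathbb B$ give the claim with $\bar h=M(\tau a_u)^T+d_T$. ∎
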